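# Cross Validation and the ASE Optimal Bandwidth for the Nadaraya–Watson Estimator in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In any fixed dimension, cross validation for the Nadaraya–Watson estimator is asymptotically optimal for average square error (ASE). We find exactly when this remains true if the dimension $d$ tends to infinity with $d\log d=o(\log n)$. The results are for symmetric log-concave kernels, smooth regression functions with nondegenerate bias, smooth design densities of moderate variation on the weighted region, and a fine grid of bandwidths. We give a necessary and sufficient condition for ASE optimality, and we locate the cross validated and ASE optimal bandwidths through the Rényi entropies of the kernel. For the normal kernel there are three sharp transitions, at $d^2/\log n\approx5.77$, $11.54$ and $41.42$. Beyond the first, the ratio of the cross validated ASE to the smallest ASE diverges. Beyond the second, the fit asymptotically interpolates the responses, although it is consistent out of sample. Beyond the third, the random denominator invalidates the classical formula for the bandwidth that minimizes integrated square error. Throughout the range, cross validation is optimal for integrated square error and a Mallows type rule is optimal for ASE.

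*Keywords:* ASE, Bandwidth selection, Cross validation, Growing dimension, Rényi entropy

## 1. Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be a random sample from $R^d\times R$, where $X_i$ has density $f$ and $Y_i=m(X_i)+\epsilon_i$. The Nadaraya–Watson estimator of $m$ is

$$\hat m_h(x)=\frac{\sum_i K((x-X_i)/h)\,Y_i}{\sum_i K((x-X_i)/h)} .$$

If the denominator vanishes, we use the response at the nearest design point. Given a weight function $w$, the average and integrated square errors (ASE and ISE) are

$$d_A(h)=n^{-1}\sum_i[\hat m_h(X_i)-m(X_i)]^2w(X_i),\qquad d_I(h)=\int(\hat m_h-m)^2wf .$$

Let $\hat h_0$ minimize $d_A$, and let $\hat h$ minimize

$$CV(h)=n^{-1}\sum_i[Y_i-\hat m_{i,h}(X_i)]^2w(X_i),$$

where $\hat m_{i,h}$ is computed without the $i$th observation. The question is how far $\hat h$ is from $\hat h_0$, and how much the difference costs.

For fixed $d$, Marron and Härdle (1986) showed that ASE and ISE are asymptotically equivalent, and Härdle and Marron (1985) showed that $\hat h$ is asymptotically optimal for both. Härdle, Hall and Marron (1988) found that $\hat h/\hat h_0-1$ is of order $n^{-1/10}$ for an equally spaced design on the line. Kim (2001) obtained the same rate for the Nadaraya–Watson estimator with a univariate random design. His argument rests on two replacements: the random denominator by a deterministic one, and the leave one out fit by the full fit. He cautioned that, because of the denominator, a multivariate extension should not be taken for granted. Later multivariate work, such as Hall, Li and Racine (2007) and Conn and Li (2019), has dealt with irrelevant covariates and index structure.

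Less is known when $d$ grows. For $d$ proportional to $\log n$, Zavatone-Veth and Pehlevan (2024) used the random energy model to predict the pointwise behaviour of $\hat m_h$ at a given bandwidth, including a phase with vanishing training error. They left the mean square error as a conjecture and noted the lack of rigorous results. Biroli and Mézard (2024) studied density estimation in the same regime and found that the usual variance calculation can fail at the optimal bandwidth. The underlying mechanism is that of Ben Arous, Bogachev and Molchanov (2005). These papers do not treat cross validation.

In this paper we show that the classical theory breaks down much earlier, while the estimator is still consistent. Under the assumptions of Section 2, each of the two replacements fails at its own threshold. For every nonuniform product kernel these thresholds are explicit multiples of $\sqrt{\log n}$. We find the risk formulas that hold on both sides of the thresholds, and from them the limits of $d_A(\hat h)/d_A(\hat h_0)$ and $\hat h/\hat h_0$.

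One consequence is that the ordinary normal kernel, tuned by ordinary cross validation, can asymptotically interpolate noisy data and remain consistent. The known consistent Nadaraya–Watson interpolators use singular kernels (Devroye, Györfi and Krzyżak (1998), Belkin, Rakhlin and Tsybakov (2019), Barzilai, Kornowski and Shamir (2025)). That an observation can receive too much of its own weight is familiar in image denoising; see Salmon (2010).

## 2. Asymptotic results

The quantities $d,K,f,m,w$ may depend on $n$. Scale $K$ so that $\int u_1^2K=1$, and put

$$b=\tfrac12\,\mathrm{tr}\,\nabla^2m+\nabla m^T\nabla\log f,\qquad B=\int b^2wf,\qquad \bar w=\int wf .$$

The classical approximation to both errors is

$$d_m^*(h)=Bh^4+V^*(h),\qquad V^*(h)=\frac{\sigma^2\int K^2\int w}{nh^d}.$$

Let $h_*$ be its minimizer and $R$ its minimum. Then

$$Bh_*^4=\frac{dR}{d+4},\qquad V^*(h_*)=\frac{4R}{d+4}. \tag{2.1}$$

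Fix $c_0\ge3$ and $0<\delta<1$, and write $\Lambda=(\log n)^{c_0}$. Our assumptions are as follows.

(a) The errors are independent of the design. They have a fixed law with mean 0, variance $\sigma^2>0$ and all moments finite.

(b) $d\to\infty$ and $d\log d=o(\log n)$.

(c) $K$ is a log-concave probability density, invariant under permutations and sign changes of the coordinates.

(d) The weight satisfies $0\le w\le1$ and $\bar w\ge1/c_0$, and vanishes outside a set $S$. Everywhere $|m|\le\Lambda$ and $f\le\Lambda^d$, and $f\ge\Lambda^{-d}$ on $S$. Within distance $1/\Lambda$ of $S$, the partial derivatives of $m$ of orders one to three, and of $\log f$ of orders one and two, are continuous and bounded by $\Lambda$. Also $B\ge1/\Lambda$.

(e) $\omega:=\log(\sup_Sf/\inf_Sf)=o(\min\{d,\ d^{-1}\log n\})$.

(f) Bandwidths are selected from a nonrandom set $H_n\subset(0,n^{-\delta/d}]$ of at most $n^{c_0}$ points. Uniformly in $h\in[h_*/10,10h_*]$, some $h'\in H_n$ has $h'/h=1+o(1/d)$.

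Assumption (c) covers the usual second order product and spherical kernels. For (f) one may take all multiples of $1/n$ in $(0,n^{-\delta/d}]$. Assumptions (d) and (e) hold, for example with $m(x)=\sin x_1$ and $w=1_S$, in the following two cases:

- the uniform design on $[0,1]^d$, with $S=[d^{-2},1-d^{-2}]^d$;
- the standard normal design, with $S=\{x:\big||x|^2-d\big|\le\sqrt d\log d\}$ and $d\le(\log n)^{0.6}$.

In both cases $\bar w\to1$. Under (a)–(f) we have $R=n^{-(4+o(1))/d}\to0$.

All limits of random quantities below are in probability. Define

$$\kappa=\frac{K(0)}{\int K^2},\qquad \rho_n=\frac{16\,\kappa^2R}{\sigma^2(d+4)^2}\cdot\frac{\int w/f}{(\int w)^2}.$$

**Theorem 1.** *Assume (a)–(f). If $\rho_n\to\rho\in[0,\infty]$, then*

$$d_A(\hat h)/d_A(\hat h_0)\to1+\rho .$$

*In particular, cross validation is asymptotically optimal for ASE if and only if $\rho_n\to0$.*

The spherical Epanechnikov kernel has $\kappa=(d+4)/4$, so that $\rho_n\to0$ throughout the range (b). The normal kernel has $\kappa=2^{d/2}$. Thus the choice of kernel can decide whether cross validation is ASE optimal.

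To locate the bandwidths, let $\mathcal E_p=(1-p)^{-1}\log\int K^p$ be the Rényi entropy of $K$. It is nonincreasing in $p$, with $\mathcal E_1=-\int K\log K$, $\mathcal E_\infty=-\log K(0)$ and $\mathcal E_2-\mathcal E_\infty=\log\kappa$. Put $\ell=\log(1/R)$ and

$$y_I=\min_{1<p\le2}\Big\{\frac{2-p}{p-1}\,\ell-(\mathcal E_p-\mathcal E_2)\Big\},\qquad y_A=\max\Big\{0,\ \log\kappa-\frac\ell2\Big\},$$

$$h_I=h_*e^{y_I/d},\qquad h_A=h_*e^{y_A/d}.$$

The optimization over $p$ is of the kind found in the coding exponent of Gallager (1965). Lemma 1(i) below gives $h_I\le h_*\le h_A\le e\,h_I$.

**Theorem 2.** *Assume (a)–(f), and let $\check h$ be any random element of $H_n$.*

*(i) We have $d_I(\hat h)/\min_{H_n}d_I\to1$. Whenever $d_I(\check h)/\min_{H_n}d_I\to1$,*
$$\check h/h_I\to1,\qquad d_I(\check h)/(Bh_I^4)\to1 .$$

*(ii) Whenever $d_A(\check h)/d_A(\hat h_0)\to1$, and in particular for $\check h=\hat h_0$,*
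$$\check h/h_A\to1,\qquad d_A(\check h)/(Bh_A^4)\to1 .$$

*(iii) If $P(\check h\le(1-\eta)h_A)\to1$ for some $\eta>0$, then $d_A(\check h)/d_A(\hat h_0)\to\infty$.*

For product kernels these results give the following picture. Write

$$RSS(h)=n^{-1}\sum_i[Y_i-\hat m_h(X_i)]^2w(X_i).$$

**Corollary.** *Assume (a)–(f), with $K(u)=\prod_jk(u_j)$ for a fixed nonuniform density $k$, and let $d^2/\log n\to\gamma\in[0,\infty]$. Put*

$$\kappa_1=\frac{k(0)}{\int k^2},\qquad \Delta=\frac{\int k^2\log k}{\int k^2}-\log\int k^2,$$

$$\gamma_1=\frac2{\log\kappa_1}\ <\ \gamma_2=\frac4{\log\kappa_1}\ <\ \gamma_3=\frac4\Delta .$$

*Then $d_I(\hat h)\to0$ for every $\gamma$, and the following hold.*

*(i) If $\gamma<\gamma_1$, then $d_A(\hat h)/d_A(\hat h_0)\to1$ and $\hat h_0/h_*\to1$. If $\gamma>\gamma_1$, then $d_A(\hat h)/d_A(\hat h_0)\to\infty$ and $\hat h_0/h_*\to\kappa_1e^{-2/\gamma}>1$.*

*(ii) If $\gamma<\gamma_2$, then $d_A(\hat h)\to0$. If $\gamma>\gamma_2$, then $RSS(\hat h)\to0$ and $d_A(\hat h)-\sigma^2\bar w\to0$.*

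*(iii) If $\gamma\le\gamma_3$, then $\hat h/h_*\to1$. If $\gamma>\gamma_3$, then $\hat h/h_*$ tends to a constant less than one.*

*(iv) If $\gamma=\infty$, then $\hat h_0/\hat h\to k(0)\exp(-\int k\log k)$.*

For the normal kernel the thresholds are $4/\log2$, $8/\log2$ and $16/(2\log2-1)$. When $\gamma=\infty$,

$$\hat h/h_*\to\sqrt{2/e},\qquad \hat h_0/h_*\to\sqrt2,\qquad \hat h_0/\hat h\to\sqrt e .$$

By Theorem 2(iii), the failure for $\gamma>\gamma_1$ is shared by every selector that is optimal for ISE.

The results above come from corrected risk formulas. Let $N=N(x,h)=nh^df(x)$ and

$$J(N)=N\int\Big(\frac{K}{K+N}\Big)^2,\qquad \alpha(N)=\frac{K(0)}{K(0)+N},$$

$$V(h)=\sigma^2\int J(N)\,wf,\qquad A(h)=\sigma^2\int\alpha(N)^2\,wf,\qquad L(h)=Bh^4+V(h).$$

Replacing $K+N$ by $N$ turns $V$ into $V^*$, so $V\le V^*$. The extra $K$ is the contribution of an observation to the random denominator of its own weight. The term $A$ comes from the weight of $Y_i$ in $\hat m_h(X_i)$, which cross validation does not see.

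Let $\bar d_A$ be $d_A$ with $\hat m_{i,h}(X_i)$ in place of $\hat m_h(X_i)$. Let $h_-$ be the largest solution of $V(h)=R^{1/2}$.

**Theorem 3.** *Assume (a)–(f). There is $c>0$ such that, with probability tending to one, every $h\in H_n$ with $h\ge h_-$ satisfies*

$$\Big|\frac{d_I(h)}{L(h)}-1\Big|+\Big|\frac{\bar d_A(h)}{L(h)}-1\Big|+\Big|\frac{CV(h)-\sigma^2\bar w}{L(h)}-1\Big|+\Big|\frac{d_A(h)}{L(h)+A(h)}-1\Big|\le R^c,$$

$$\Big|RSS(h)-\sigma^2\int(1-\alpha(N))^2wf\Big|\le R^c .$$

*With probability tending to one, $d_I$, $\bar d_A$, $CV-\sigma^2\bar w$ and $d_A$ all exceed $R^{2/3}$ at every $h\in H_n$ with $h<h_-$.*

Two consequences for $\gamma=\infty$ may be noted. First, the smallest ISE of a product kernel is asymptotically proportional to $\exp(4\int k\log k)$. The best product kernel is therefore the normal, whereas $d_m^*$ selects the Epanechnikov. Second, for the normal kernel $\bar d_A(\hat h)/d_A(\hat h_0)\to e^{-2}$. Discarding $Y_i$ when estimating $m(X_i)$ thus beats the full fit at its best bandwidth.

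Finally, $\hat h_0$ can be estimated. Let

$$a_i=\frac{K(0)}{\sum_jK((X_i-X_j)/h)},\qquad \bar a(h)=n^{-1}\sum_ia_iw(X_i),\qquad \hat\sigma^2=\frac{CV(\hat h)}{n^{-1}\sum_iw(X_i)} .$$

Following Mallows (1973) and Rice (1984), let $\tilde h$ minimize $RSS(h)+2\hat\sigma^2\bar a(h)$ over $H_n$.

**Theorem 4.** *Under (a)–(f), $d_A(\tilde h)/d_A(\hat h_0)=1+O_p(R^{1/2})$ and $\tilde h/\hat h_0\to1$.*

On the line, Härdle, Hall and Marron (1988) found cross validation and the penalized residual criteria to be equivalent even to second order. For product kernels with $\gamma>\gamma_1$, cross validation and the rule above differ at first order. We do not obtain limit laws for the fluctuations of the selectors. Nor do we treat $d$ of order $\log n$, where $n^{-4/d}$ no longer tends to zero.

## 3. Proofs

We first show that all the criteria are close to their means. We then compute the means without linearizing the denominator. Throughout, $n$ is large, and bounds are uniform in $x\in S$ and in the stated range of $h$. The constant $c>0$ may decrease from line to line.

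Assumption (b) implies $d\log\log n=o(\log n)$. This is clear if $d\le\sqrt{\log n}$, and otherwise $\log\log n\le2\log d$. Hence every fixed power of $\log n$ is $n^{o(1/d)}$, and its $d$th power is $n^{o(1)}$.

By (c), $K$ is largest at $0$ and has mean zero and identity covariance. For such log-concave densities, Lovász and Vempala (2007, Theorem 5.14 and Lemma 5.17) give

$$2^{-7d}\le K(0)\le d(20d)^{d/2},\qquad \int_{|u|>r\sqrt d}K\le e^{1-r}\quad(r>1). \tag{3.1}$$

Further notation is

$$v(t)=\mathrm{vol}\{K\ge t\},\qquad \Theta(N)=\min_{1\le p\le2}N^{1-p}\int K^p .$$

**Lemma 1.** *(i) $\mathcal E_1-\mathcal E_\infty\le d$.*

*(ii) For each $p\in[1,2]$ there is $t_p\in[e^{-2d}K(0),e^{-1}K(0)]$ with*
$$\int K^p\le30d\,t_p^p\,v(t_p)\le120d\,t_p^{p-1}J(t_p).$$

*(iii) The function $z\mapsto\log J(e^z)$ is concave, with slope in $[-1,1]$.*

*(iv) $J(N)\le\Theta(N)$. If $J'(N)\le0$, then $\int_{K>N}K\le\Theta(N)\le120d\,J(N)$.*

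*(v) For $0<t\le t_1$ and $y\ge0$, we have $v(te^{-y})\le30d\,e^yv(t)$ and $v(t/n)\le(\log n)^dv(t)$.*

*(vi) If $\|z\|_1\le\|u\|_\infty$, then $K(z)\ge K(u)$. If $K(u)\ge t>0$, then $|u|\le d^2v(t)^{1/d}$.*

**Proof:** (i) This inequality is known (Bobkov and Madiman (2011)), and the proof is short. For $0<s<1$, integrate $K(su)\ge K(0)^{1-s}K(u)^s$ and apply Jensen's inequality. This gives $s^{-d}\ge\exp\{(1-s)(\mathcal E_1-\mathcal E_\infty)\}$. Let $s\uparrow1$.

(ii) Apply the same argument to the density $K^p/\int K^p$. Under this density $\log(K(0)/K)$ has mean at most $d$, so it lies in $[0,2d]$ with probability at least $1/2$. One of the $2d$ unit subintervals therefore has probability at least $1/(4d)$. Thus, for some $t_p$ in the stated range,

$$\frac1{4d}\int K^p\le\int_{t_p\le K\le et_p}K^p\le e^2t_p^p\,v(t_p).$$

The second inequality of (ii) follows from $J(t)\ge tv(t)/4$.

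(iii) The logistic function is increasing and log-concave. Hence $K(u)/(K(u)+e^z)$ is jointly log-concave in $(u,z)$. Marginals of log-concave functions are log-concave (Prékopa (1973)), which gives concavity. The slope bounds hold because $J(N)/N$ decreases and $NJ(N)$ increases.

(iv) For $p\in[1,2]$ we have $(K/(K+N))^2\le(K/N)^p$ and $K1\{K>N\}\le N^{1-p}K^p$. These give the two lower bounds on $\Theta$. If $J'(N)\le0$, the slope in (iii) at $\log N$ equals $1-p$ for some $p\in[1,2]$. By concavity, $t^{p-1}J(t)$ is then largest at $t=N$. So (ii) yields $\int K^p\le120d\,N^{p-1}J(N)$.

(v) By the Brunn–Minkowski inequality, $v(e^z)^{1/d}$ is concave for $z<\log K(0)$, and hence so is $\log v(e^z)$. Using $sv(s)\le1$ and (ii),

$$\frac{v(te^{-y})}{v(t)}\le\frac{v(t_1e^{-y})}{v(t_1)}\le30d\,e^y .$$

The function $y\mapsto\{v(te^{-y})/v(t)\}^{1/d}$ is positive and concave on $[0,\infty)$. At $y=d$ it is at most $e(30d)^{1/d}\le d$. At $y=\log n\ge d$ it is therefore at most $\log n$.

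(vi) The set $\{K\ge K(u)\}$ is convex and has the symmetries in (c). It thus contains the points $\pm\|u\|_\infty e_j$ on the coordinate axes, and hence their convex hull. This proves the first claim. The hull contains a cube of side $2\|u\|_\infty/d$, which proves the second. □

By (3.1), Lemma 1(i) and (d), both $\int K^2$ and $\int w$ are $n^{o(1)}$. Hence

$$h_*=n^{-(1+o(1))/d},\qquad \ell=(4+o(1))\,d^{-1}\log n .$$

In particular, $e^\omega$ and all fixed powers of $\log n$ are $R^{-o(1)}$, and $n^{-\delta/d}\le R^{\delta/5}$.

Put $\nu=\min(d,\ell)$, so that $\omega+\log d=o(\nu)$. By (2.1), for $h=h_*e^{y/d}$,

$$\log N(x,h)=\ell-\mathcal E_2+y+o(\nu). \tag{3.2}$$

**Lemma 2.** *Let $Z$ be any of $d_A$, $\bar d_A$, $d_I$, $CV$, $RSS$, $\bar a$. With probability tending to one,*
$$\max_{h\in H_n}|Z(h)-EZ(h)|\le n^{-1/3}.$$

**Proof:** We adapt the cone argument of Stone (1977). Partition the unit sphere into at most $(5d)^d$ sets of diameter at most $1/d$, and consider the cones they generate. Let $u,u'$ lie in one cone, with $s=|u'|/|u|\in(0,1]$. Then

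$$u-u'=(1-s)u+sz,\qquad z=|u|\Big(\frac u{|u|}-\frac{u'}{|u'|}\Big).$$

Here $|z|\le|u|/d$, so $\|z\|_1\le\|u\|_\infty$. By Lemma 1(vi) and log-concavity,

$$K((u-u')/h)\ge K(u/h)\ \text{ for all }h,\qquad |u-u'|<|u|. \tag{3.3}$$

Fix $j$ and place the apex of the cones at $X_j$. Let $W_j(x)$ be the weight of $Y_j$ in $\hat m_h(x)$, and $W_{ij}$ its weight in $\hat m_{i,h}(X_i)$. Let $\pi(x)$ count the design points other than $X_j$ that lie in the cone of $x$ and are strictly nearer to $X_j$ than $x$ is. By (3.3),

$$W_j(x)\le\frac1{1+\pi(x)},\qquad W_{ij}\le\frac1{1+\pi(X_i)} .$$

The second part of (3.3) covers the case in which the nearest neighbour convention is in force. Ties in distance have probability zero, so

$$\sum_{i\ne j}W_{ij}\le\Gamma:=(5d)^d(1+\log2n)=n^{o(1)} .$$

Next fix an integer $q\ge2$ and draw $q$ further independent design points. Let $\pi_i$ be the rank of $|X_i-X_j|$ within its cone, among all $n+q-1$ points other than $X_j$. Then $W_j(X_{n+l})\le q/\pi_{n+l}$ and $\sum_i1/\pi_i\le\Gamma$. There are at least $n^q$ ordered $q$-tuples of distinct indices, so exchangeability gives

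$$E\Big(\int W_jf\Big)^q=E\prod_{l=1}^qW_j(X_{n+l})\le(q\Gamma/n)^q .$$

Let $M=1+\Lambda+\max_i|\epsilon_i|$. By (a), every $L^q$ norm of $M$ is $n^{o(1)}$. Deleting observation $j$ changes $\hat m_h(x)$ by at most $2MW_j(x)$. For $i\ne j$, it changes $\hat m_{i,h}(X_i)$ and $\hat m_h(X_i)$ by at most $2MW_{ij}$, and $a_i$ by at most $W_{ij}$.

Let $Z^{(j)}$ be $Z$ computed without observation $j$, keeping the factor $n^{-1}$. Then

$$|Z-Z^{(j)}|\le8M^2\Big\{\frac{1+\Gamma}n+\int W_jf\Big\},$$

and so $\|Z-Z^{(j)}\|_q\le n^{-1+o(1)}$. The $j$th increment of the Doob martingale of $Z$ has $L^q$ norm at most twice this. Burkholder's inequality gives $\|Z-EZ\|_q\le n^{-1/2+o(1)}$, uniformly in $h$. Apply Markov's inequality with $q>6c_0$ and sum over $H_n$. □

**Lemma 3.** *The bandwidth $h_-$ exists, and $J(N(x,h_-))=R^{1/2+o(1)}$. For $h\ge h_-$ we have $N>t_1$, $J(N)\le R^{0.4}$ and $J'(N)\le0$. In particular, $V$ is nonincreasing on $[h_-,\infty)$.*

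**Proof:** By Lemma 1(iii), $J(N(x,h))$ is within a factor $e^\omega=R^{-o(1)}$ of $V(h)/(\sigma^2\bar w)$. By Lemma 1(ii), $J(t_1)\ge1/(120d)$, so $\sup V>R^{1/2}$. Since $V$ is continuous and tends to zero as $h\to\infty$, the solution $h_-$ exists.

The same comparison gives the value of $J(N(x,h_-))$. It also shows that $J\le R^{0.4}<J(t_1)$ on $[N(x,h_-),\infty)$. So $t_1$ lies to the left of this interval, and Lemma 1(iii) gives $J'\le0$ on it. □

For the next two lemmas, fix $x\in S$ and $h\le n^{-\delta/d}$. Consider the estimator at $x$ based on $n'\in\{n-1,n\}$ observations, with weights $W_j$. Put

$$u_j=(X_j-x)/h,\qquad K_j=K(u_j),\qquad T=\sum_jK_j,$$

$$\xi(u)=m(x+hu)-m(x),\qquad \beta=\sum_jW_j\xi(u_j),\qquad Q=\sum_jW_j^2 .$$

The mean square error at $x$ is $E\beta^2+\sigma^2EQ$. We write $J$ for $J(N)$ and $\alpha$ for $\alpha(N)$.

**Lemma 4.** *(i) If $N\ge t_1$, then $ET\le(1+R^c)N$ and $EQ\ge(1-R^c)J$.*

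*(ii) If $h\ge h_-$, then*

$$P\{T<(1-R^c)N\}\le n^{-10},\qquad EQ\le(1+R^c)J,$$

$$E\beta^2=h^4b(x)^2+O\{R^c(h^4+J)\}.$$

**Proof:** In both parts $N\ge t_1=n^{o(1)}$. Hence $h\ge n^{-2/d}$, and by Lemma 1(iii), $J\ge J(t_1)t_1/N\ge n^{-2}$. Terms of order $n^{-9}$ are therefore negligible beside $hJ$.

Put $g(u)=(n'/n)f(x+hu)/f(x)$, so that $n'E\phi(u_1)=N\int\phi g$ for any $\phi$. Let $U=\{|u|\le h^{-1/10}\}$. Every fixed positive power of $1/h$ exceeds every fixed power of $\log n$. So (d) gives, on $U$,

$$g(u)=1+hu^T\nabla\log f(x)+O(h^{1.7})=1+O(h^{0.8}). \tag{3.4}$$

Since $g\le\Lambda^{2d}$ everywhere, (3.1) gives

$$\int_{U^c}K(1+g)\le n^{-10}. \tag{3.5}$$

Because $NK^2/(K+N)^2\le K$, it follows that

$$ET=N\{1+O(h^{0.8})\},\qquad n'E\Big(\frac{K_1}{K_1+N}\Big)^2=J\{1+O(h^{0.8})\}. \tag{3.6}$$

(i) Jensen's inequality, conditionally on $K_1$, gives $EQ\ge n'E\{K_1/(K_1+ET)\}^2$. Now use (3.6).

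(ii) Let $\bar K=\min(K,N)1_U$ and $\bar K_j=\bar K(u_j)$. We use Lemma 3, Lemma 1(iv), (3.5) and the inequality $\min(K,N)\le2KN/(K+N)$ to obtain

$$\int(K-\bar K)\le121d\,J,\qquad \sum_jE\bar K_j^2\le5N^2J. \tag{3.7}$$

In particular, $\sum_jE\bar K_j\ge(1-R^c)N$. For independent nonnegative variables, the inequality $e^{-s}\le1-s+s^2/2$ $(s\ge0)$ yields the lower tail bound

$$P\Big\{\sum_j(\bar K_j-E\bar K_j)\le-R^{0.1}N\Big\}\le\exp\Big(-\frac{R^{0.2}N^2}{2\sum_jE\bar K_j^2}\Big)\le\exp(-R^{-0.2}/10)\le n^{-10}.$$

Since $T\ge\sum_j\bar K_j$, this proves the bound on $T$. The same argument applies to $T-K_1$, which is independent of $K_1$. Hence

$$EQ\le n'E\Big(\frac{K_1}{K_1+(1-R^c)N}\Big)^2+2n^{-9},$$

and (3.6) gives the bound on $EQ$.

For the bias, put $\beta_0=\int\bar K\xi g\big/\int\bar Kg$. On $U$, with derivatives taken at $x$,

$$\xi g=hu^T\nabla m+h^2\big\{\tfrac12u^T\nabla^2m\,u+(u^T\nabla m)(u^T\nabla\log f)\big\}+O(h^{2.5}).$$

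Since $\bar K$ has the symmetries in (c),

$$\int\bar K\xi g=h^2b(x)\int u_1^2\bar K+O(h^{2.5}).$$

By (3.1), $\int u_1^4K=O(d^2)$. So (3.7) and the Cauchy–Schwarz inequality give $\int u_1^2\bar K=1+O(R^c)$. Thus $\beta_0=h^2\{b(x)+O(R^c)\}$.

Let $\zeta_j=\xi(u_j)-\beta_0$. Then $|\zeta_j|\le3\Lambda$ always, and $|\zeta_j|\le h^{0.8}$ if $u_j\in U$. On the event $\{T\ge N/2\}$,

$$\beta-\beta_0=\frac1T\sum_j\bar K_j\zeta_j+\frac1T\sum_{u_j\in U}(K_j-\bar K_j)\zeta_j+\frac1T\sum_{u_j\notin U}K_j\zeta_j .$$

We bound the mean square of each term on this event.

- The variables $\bar K_j\zeta_j$ are independent with mean zero. By (3.7), the first term contributes at most $20h^{1.6}J$.
- The second term is at most $h^{0.8}$ in absolute value. It vanishes unless some $u_j\in U$ has $K_j>N$, which has probability at most $2Nv(N)\le8J$.
- The square of the third term is at most $18\Lambda^2N^{-1}\sum_{u_j\notin U}K_j$. By (3.5), its mean is at most $18\Lambda^2n^{-10}$.

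The event $\{T<N/2\}$ contributes at most $9\Lambda^2n^{-10}$. Therefore $E(\beta-\beta_0)^2=O(hJ)$, and $E\beta^2=\beta_0^2+O\{h^{1/2}(\beta_0^2+J)\}$. □

**Lemma 5.** *If $h<h_-$, then $EQ\ge R^{0.6}$.*

**Proof:** Put $N_1=1/v(t_1)$. By Lemma 1(ii) and (iii), $t_1\le N_1\le30d\,t_1$ and $J(N_1)\ge1/(3600d^2)$.

Suppose first that $N\ge N_1$. By Lemmas 1(iii) and 3,

$$J(N)\ge\min\{J(N_1),J(N(x,h_-))\}=R^{1/2+o(1)},$$

and Lemma 4(i) gives the result.

Suppose next that $N<N_1$ and that $Nv(t)=1$ for some $t\in(0,t_1]$. By Lemma 1(v) and (vi), any $u$ with $K(u)\ge t/n$ satisfies

$$h|u|\le d^2\log n\,(nf(x))^{-1/d}\le n^{-(1-o(1))/d}.$$

So $1/3\le g\le2$ on $\{K\ge t/n\}$. Put $T_t=\sum_j\min(K_j,t)$. Splitting the following integral at $y=\log n$ and using Lemma 1(v),

$$ET_t=t\int_0^\infty e^{-y}\,n'P(K_1\ge te^{-y})\,dy\le t\,(60d\log n+1).$$

With probability at least $1-e^{-1/3}>1/4$, some $K_j\ge t$. In that case $T\le T_t\max_jK_j/t$, so $\max_jW_j\ge t/T_t$. Also $P(T_t>8ET_t)\le1/8$. Hence

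$$EQ\ge\tfrac18\{8(60d\log n+1)\}^{-2}=R^{o(1)} .$$

In the remaining case, continuity of $v$ on $(0,t_1]$ gives $N\,\mathrm{vol}\{K>0\}\le1$. By Lemma 1(vi), $g\le2$ on $\{K>0\}$. So the number $D$ of positive $K_j$ has mean at most 2. Since $Q\ge1/(1+D)$, Jensen's inequality gives $EQ\ge1/3$. □

**Proof of Theorem 3.** Let $r=E\beta^2+\sigma^2EQ$. Then $Ed_I=\int rwf$ with $n'=n$, and $E\bar d_A=E\,CV-\sigma^2\bar w=\int rwf$ with $n'=n-1$.

For the full fit we use the identity

$$\hat m_h(X_i)=a_iY_i+(1-a_i)\,\hat m_{i,h}(X_i).$$

With $n'=n-1$ and $a=K(0)/(K(0)+T)$, it gives

$$Ed_A=\int E\{\sigma^2a^2+(1-a)^2(\beta^2+\sigma^2Q)\}\,wf, \tag{3.8}$$

$$E\,RSS=\sigma^2\bar w-2\sigma^2E\bar a+Ed_A,\qquad E\bar a=\int(Ea)\,wf. \tag{3.9}$$

Let $h\ge h_-$. By Lemmas 3 and 4,

$$r=h^4b^2+\sigma^2J+O\{R^c(h^4+J)\},$$

and in particular $r=O(R^c)$. Since $B\ge1/\Lambda$, integration gives $\int rwf=\{1+O(R^c)\}L$.

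By Lemma 4(ii), $a\le\{1+O(R^c)\}\alpha$ outside an event of probability at most $n^{-10}$. Jensen's inequality and Lemma 4(i) give matching lower bounds on the moments of $a$. Thus

$$Ea^s=\{1+O(R^c)\}\alpha^s+O(n^{-10}),\qquad s=1,2,$$

$$E(1-a)^2(\beta^2+\sigma^2Q)=r+O(\alpha r+n^{-9}).$$

Since $\alpha r\le r^{1/2}(r+\alpha^2)$, (3.8) gives $Ed_A=\{1+O(R^c)\}(L+A)$. Then (3.9) gives

$$E\,RSS=\sigma^2\int(1-\alpha)^2wf+O(R^c).$$

As $L\ge Bh^4\ge n^{-9/d}$, Lemma 2 transfers these statements to the random criteria.

Let $h<h_-$. Since $Q\le1$, we have $a^2+(1-a)^2Q\ge Q/2$. By Lemma 5, all four means are at least $\sigma^2\bar wR^{0.6}/2$. Lemma 2 completes the proof. □

**Proof of Theorem 2.** Write $h=h_*e^{y/d}$ and fix $0<\eta<1$. By (2.1), $Bh^4=Re^{4y/d}\,d/(d+4)$.

(i) Let $p$ attain the minimum defining $y_I$. Since $y_I\le0$ and $\mathcal E_p-\mathcal E_2\le d$, we have $\ell/(p-1)\le\ell+d$. Hence $(p-1)d\ge\nu/2$.

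If $y\ge y_I+\eta d-1$, then (3.2) gives $\log N+\mathcal E_p\ge\ell/(p-1)+\eta d/2$. By Lemma 1(iv),

$$J\le\exp\{-(p-1)(\log N+\mathcal E_p)\}\le Re^{-\eta\nu/4}.$$

So $V=o(R)$ at all these bandwidths, and they therefore exceed $h_-$. By (f), $H_n$ contains one of them at which

$$L=\{e^{4\eta}+o(1)\}Bh_I^4. \tag{3.10}$$

Now let $y\le y_I-\eta d$ and $h\ge h_-$. For every $p\in(1,2]$, (3.2) gives

$$\log N+\mathcal E_p\le\min\Big\{\ell+d,\ \frac\ell{p-1}-\frac{\eta d}2\Big\}.$$

Use the first bound if $p-1\le\ell/\{2(\ell+d)\}$, and the second otherwise. In both cases

$$(p-1)(\log N+\mathcal E_p)\le\ell-\eta\nu/8 .$$

Thus $\Theta(N)\ge Re^{\eta\nu/8}$. By Lemmas 3 and 1(iv), $J/R\ge e^{\eta\nu/8}/(120d)\to\infty$.

By Theorem 3, both $d_I/R$ and $(CV-\sigma^2\bar w)/R$ therefore diverge uniformly over the points of $H_n$ with $y\le y_I-\eta d$ or $h<h_-$. At the other points of $H_n$, both criteria equal $\{1+o_p(1)\}L$, and $L\ge Bh^4$. Together with (3.10), this shows that $\hat h$ is asymptotically optimal for $d_I$.

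It also shows that any asymptotically optimal $\check h$ satisfies, with probability tending to one,

$$e^{-\eta}\le\check h/h_I\le e^{2\eta},\qquad e^{-5\eta}\le d_I(\check h)/(Bh_I^4)\le e^{5\eta}.$$

Since $\eta$ is arbitrary, (i) follows.

(ii) and (iii). By (3.2),

$$\frac{\int K^2}N=R\,e^{-y+o(\nu)},\qquad \frac{K(0)^2}{N^2}=R\,e^{2(\log\kappa-\ell/2-y)+o(\nu)}. \tag{3.11}$$

Let $\Xi$ be the larger of these two quantities. Considering $N\le K(0)$ and $N>K(0)$ separately, we find

$$\tfrac14\min(1,\Xi)\le J+\alpha^2\le2\Xi .$$

Hence $V+A=o(R)$ uniformly for $y\ge y_A+\eta d-1$, and $(V+A)/R\to\infty$ uniformly for $y\le y_A-\eta d$.

By Theorem 3 and (f), $d_A(\hat h_0)\le\{e^{4\eta}+o_p(1)\}Bh_A^4=O_p(R)$. Also $d_A/R$ diverges uniformly over the points of $H_n$ with $y\le y_A-\eta d$ or $h<h_-$. This proves (iii). At the other points $d_A\ge\{1-o_p(1)\}Bh^4$, and (ii) follows as in (i). □

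**Proof of Theorem 1.** Here $\hat h$ has to be located to within a factor $1+o(1/d)$. Put $\hat y=d\log(\hat h/h_*)$. By (2.1),

$$d_m^*(h_*e^{y/d})=R\,\frac{d\,e^{4y/d}+4e^{-y}}{d+4},\qquad \rho_nR=\sigma^2\int\frac{K(0)^2}{N(x,h_*)^2}\,wf. \tag{3.12}$$

By (f), $H_n$ contains a point with $y=o(1)$. Since $V\le V^*$, this point exceeds $h_-$ and has $L\le R\{1+o(1/d)\}$. Also $R^c=o(1/d)$. So Theorem 3 shows that, with probability tending to one,

$$\hat h\ge h_-,\qquad L(\hat h)\le R\{1+o(1/d)\}. \tag{3.13}$$

We work on this event. Keeping only the bias term of $L$ gives

$$d+4\hat y\le d\,e^{4\hat y/d}\le d+4+o(1).$$

Thus $\hat y\le2$, and so $A(\hat h)\ge e^{-4}A(h_*)$.

Suppose $\rho=\infty$. If $N(x,h_*)\ge K(0)$ throughout $S$, then $A(h_*)\ge\rho_nR/4$. Otherwise $\alpha(N(x,h_*))\ge e^{-\omega}/2$ throughout $S$, so $A(h_*)\ge R^{o(1)}$. In both cases $A(h_*)/R\to\infty$. Since $d_A(\hat h_0)=O_p(R)$, Theorem 3 gives the result.

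Suppose $\rho<\infty$. By (3.12) and (e),

$$K(0)/N(x,h_*)=O(e^\omega R^{1/2}). \tag{3.14}$$

Thus $\alpha\to0$ uniformly for $y\ge-\ell/4$. Since

$$(1-\alpha)^2\int K^2/N\le J\le\int K^2/N,$$

we have $V=\{1+o(1)\}V^*$ in that range. At $y=-\ell/4$ this gives $V=R^{3/4+o(1)}$. The monotonicity in Lemma 3 and (3.13) then force $\hat y\ge-\ell/4$. Now (3.12) and (3.13) yield

$$\hat y+\{1+o(1)\}e^{-\hat y}\le1+o(1),$$

so that $\hat y\to0$. Consequently $L(\hat h)/R\to1$ and $A(\hat h)/R\to\rho$. By Theorem 3, $d_A(\hat h)/R\to1+\rho$.

On the other hand, (3.11) and (3.14) give $y_A=o(d)$. So $d_A(\hat h_0)/R\to1$ by Theorem 2(ii), and the stated limit follows. The necessity of $\rho_n\to0$ is obtained by passing to subsequences. □

**Proof of the Corollary.** Theorem 2(i) gives $d_I(\hat h)=O_p(R)\to0$. We have $\ell/d\to4/\gamma$ and $\log\kappa=d\log\kappa_1$. By (3.11) and (3.12), $\log\rho_n=2\log\kappa-\ell+o(d)$. Part (i) follows from Theorems 1 and 2.

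Let $\psi(p)=\log\int k^p$, which is strictly convex with $\psi(1)=0$. Then $\Delta=\psi'(2)-\psi(2)$ lies in $(0,\log\kappa_1)$. Moreover $y_I/d=\varphi(\ell/d)$, where

$$\varphi(\tau)=\inf_{1<p\le2}\frac{(2-p)\tau+\psi(p)}{p-1}-\psi(2).$$

As an infimum of nondecreasing affine functions, $\varphi$ is concave, nondecreasing and upper semicontinuous. It is therefore continuous on $[0,\infty)$. Also $\varphi(0)=\int k\log k-\psi(2)$.

The derivative of the ratio with respect to $p$ has the sign of $(p-1)\psi'(p)-\psi(p)-\tau$. This expression increases with $p$ and equals $\Delta-\tau$ at $p=2$. Thus $\varphi(\tau)=0$ for $\tau\ge\Delta$, and $\varphi(\tau)<0$ for $\tau<\Delta$. Parts (iii) and (iv) follow from Theorem 2.

Finally, by (3.2) and Theorem 2,

$$\log\{K(0)/N(x,\hat h)\}=\log\kappa-\ell-y_I+o_p(d).$$

If $\gamma>\gamma_2$, this tends to $+\infty$, so $\alpha\to1$ uniformly on $S$. If $\gamma<\gamma_2$, then $y_I=0$ for large $n$, and $\alpha\to0$ uniformly on $S$. Theorem 3 gives (ii). □

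**Proof of Theorem 4.** By Theorem 3 and (3.13), $\hat\sigma^2=\sigma^2+O_p(R)$. By Lemma 2 and (3.9), uniformly on $H_n$,

$$RSS(h)+2\hat\sigma^2\bar a(h)-\sigma^2\bar w=d_A(h)+2(\hat\sigma^2-\sigma^2)E\bar a(h)+O_p(n^{-1/3}).$$

From (3.8), $\sigma^2(E\bar a)^2\le Ed_A$. From Theorem 2(ii), $\min_{H_n}d_A\ge\{1-o_p(1)\}R$. Using Lemma 2 once more, the right side equals $d_A(h)\{1+O_p(R^{1/2})\}$ uniformly on $H_n$. This proves the first assertion, and the second follows from Theorem 2(ii). □

## REFERENCES

Barzilai, D., Kornowski, G. and Shamir, O. (2025) Beyond benign overfitting in Nadaraya–Watson interpolators. arXiv:2502.07480.

Belkin, M., Rakhlin, A. and Tsybakov, A. B. (2019) Does data interpolation contradict statistical optimality? *Proceedings of Machine Learning Research* **89** 1611–1619.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005) Limit theorems for sums of random exponentials. *Probability Theory and Related Fields* **132** 579–612.

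Biroli, G. and Mézard, M. (2024) Kernel density estimators in large dimensions. arXiv:2408.05807.

Bobkov, S. and Madiman, M. (2011) The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory* **57** 4940–4954.

Conn, D. and Li, G. (2019) An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scandinavian Journal of Statistics* **46** 735–764.

Devroye, L., Györfi, L. and Krzyżak, A. (1998) The Hilbert kernel regression estimate. *Journal of Multivariate Analysis* **65** 209–227.

Gallager, R. G. (1965) A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory* **11** 3–18.

Hall, P., Li, Q. and Racine, J. S. (2007) Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Review of Economics and Statistics* **89** 784–789.

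Härdle, W., Hall, P. and Marron, J. S. (1988) How far are automatically chosen regression smoothing parameters from their optimum? *Journal of the American Statistical Association* **83** 86–95.

Härdle, W. and Marron, J. S. (1985) Optimal bandwidth selection in nonparametric regression function estimation. *The Annals of Statistics* **13** 1465–1481.

Kim, T. Y. (2001) A study on bandwidth selection based on ASE for nonparametric regression estimator. *Journal of the Korean Statistical Society* **30** 21–30.

Lovász, L. and Vempala, S. (2007) The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* **30** 307–358.

Mallows, C. L. (1973) Some comments on $C_p$. *Technometrics* **15** 661–675.

Marron, J. S. and Härdle, W. (1986) Random approximations to some measures of accuracy in nonparametric curve estimation. *Journal of Multivariate Analysis* **20** 91–113.

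Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* **34** 335–343.

Rice, J. (1984) Bandwidth choice for nonparametric regression. *The Annals of Statistics* **12** 1215–1230.

Salmon, J. (2010) On two parameters for denoising with non-local means. *IEEE Signal Processing Letters* **17** 269–272.

Stone, C. J. (1977) Consistent nonparametric regression. *The Annals of Statistics* **5** 595–620.

Zavatone-Veth, J. A. and Pehlevan, C. (2024) Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769.
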